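# A donor-counting proof of the asymptotics of local multiple imputation

Claude

*Autonomous unpublished manuscript*

## Summary

Aerts, Claeskens, Hens & Molenberghs (2002) gave the asymptotic bias, variance and distribution of a mean estimated by two rounds of kernel-weighted resampling, with proofs in outline. We give a complete proof that conditions on the identities of the donors instead of on the responses. One conditional application of Lindeberg's theorem replaces the nested limit theorems, and all moments come from one lemma. We assume a scalar covariate, two bounded derivatives, a finite response variance, bandwidths between $n^{-1/2}$ and $n^{-1/3}$, and finite inverse moments of the respondent density at the nonrespondents. The second-order variance term is found explicitly. It is not additive in the two bandwidths, so its published form needs correction. The leading variance and the normal limit are also proved for two classes of designs that violate the inverse-moment condition.

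*Some key words:* Central limit theorem; Donor count; Hot deck; Kernel weights; Missing at random; Multiple imputation.

## 1 Introduction

Kernel smoothing allows missing responses to be imputed without a parametric regression model. Cheng (1994) imputed an estimated conditional mean, and Wang & Chen (2009) drew from an estimated conditional distribution. Aerts et al. (2002) resample the observed responses locally before drawing, which gives a local version of the approximate Bayesian bootstrap of Rubin & Schenker (1986).

The argument of Aerts et al. conditions first on the data and then on the resample. It needs normality of a twice-smoothed kernel statistic, two further conditional central limit theorems, and two applications of a lemma of Schenker & Welsh (1988). We reverse the conditioning. Donors are chosen without reference to the responses, so once they are known, the two resampling rounds collapse into one weighted sum of independent residuals. It remains to count how often each donor is used.

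Decomposition by donor counts is due to Abadie & Imbens (2006, 2012), who applied it to matching and the hot deck. Lin & Han (2022) showed that the total weight a linear smoother places on a unit estimates an odds function. Expanding a random denominator about its mean is also standard; see Doukhan & Lang (2009). Our contribution is to combine these ideas for two-stage resampling, using a single lemma on products of kernel weights. The Appendix is longer than the original outline because it includes the remainder estimates which that outline omits.

Sections 2 and 3 describe the estimator and its decomposition. The results are stated in § 4, and § 5 explains the corrections to the published formulae. All proofs are in the Appendix.

## 2 The imputation scheme

Let $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\delta)$. Unit $i$ is a respondent, with $Y_i$ observed, if $\delta_i=1$. We assume that $Y$ and $\delta$ are independent given $X$, and estimate $\mu=E(Y)$. Let $f$ be the density of $X$, and put
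$$\mu(x)=E(Y\mid X=x),\quad \sigma^2(x)=\operatorname{var}(Y\mid X=x),\quad \pi(x)=E(\delta\mid X=x),$$
$$p=\pi f,\qquad q=(1-\pi)f,\qquad r=q/p,$$
with $r=0$ where $p=0$. Write $\mu_i=\mu(X_i)$, $\sigma_i^2=\sigma^2(X_i)$ and $\varepsilon_i=Y_i-\mu_i$.

A respondent uses the kernel $k_i=K_h=h^{-1}K(\cdot/h)$, and a nonrespondent uses $k_i=L_g=g^{-1}L(\cdot/g)$. The weights are
$$w_{ij}=\delta_jk_i(X_i-X_j)/S_i,\qquad S_i=\sum_l\delta_lk_i(X_i-X_l). \tag{1}$$
Fix the number of imputations $m$. For $\ell=1,\dots,m$, each unit $i$ independently draws a pointer $J_\ell(i)$, equal to $j$ with probability $w_{ij}$.

*Step 1: Resampling.* Respondent $j$ receives $Y_j^*(\ell)=Y_{J_\ell(j)}$.

*Step 2: Imputation.* Under local resampling, nonrespondent $i$ receives $Y_i^+(\ell)=Y^*_{J_\ell(i)}(\ell)$. Under local semiparametric resampling, it receives a normal draw with the same conditional mean and variance, given the data and Step 1.

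*Step 3: Estimation.* Let $\hat\mu(\ell)$ be the mean of the $\ell$th completed sample $\tilde Y_1(\ell),\dots,\tilde Y_n(\ell)$, and put $\hat\mu=m^{-1}\sum_\ell\hat\mu(\ell)$.

If $S_i=0$, we set $w_{ij}=0$ and impute zero. For the analysis we impute $\mu_i$ instead. The Appendix shows that this changes $\hat\mu$ in $L^2$ by less than any power of $n$.

## 3 Donor counts

Under local resampling, the donor of nonrespondent $i$ is $J_\ell\{J_\ell(i)\}$. The average number of times that unit $k$ is a donor is
$$N_k=m^{-1}\sum_\ell\#\{i:\delta_i=0,\ J_\ell\{J_\ell(i)\}=k\}. \tag{2}$$
Splitting each response into its mean and its residual gives the identity
$$n(\hat\mu-\mu)=A+\Xi+R,\qquad A=\sum_i(\mu_i-\mu),\qquad \Xi=\sum_k\delta_k(1+N_k)\varepsilon_k, \tag{3}$$
where $R=m^{-1}\sum_\ell\sum_i(\mu_{J_\ell\{J_\ell(i)\}}-\mu_i)$, summed over nonrespondents with $S_i>0$.

Let $\mathcal D$ be generated by all the $(X_i,\delta_i)$, and $\mathcal F$ by $\mathcal D$ and the pointers. Then $A$, $R$ and the $N_k$ are $\mathcal F$-measurable. Given $\mathcal F$, the $\varepsilon_k$ are independent, with mean zero and variance $\sigma_k^2$.

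We show that $R$ carries the bias but has variance $o(n)$, and that $N_k$ has limiting mean $r$ and variance $(r+r^2)/m$ at $X_k$. The limiting variance of $n^{-1/2}\Xi$ is therefore
$$v=\int\sigma^2p\,\{(1+r)^2+(r+r^2)/m\}=E\{\sigma^2(X)/\pi(X)\}+m^{-1}E\{\sigma^2(X)r(X)\}.$$

## 4 Asymptotic bias, variance and distribution

Put $b=\min(h,g)$, $\eta=h^2+g^2$ and $\tau=1/(nb)$. Our conditions are as follows.

* (C1) The functions $\mu(\cdot)$, $f$ and $\pi$ have two bounded derivatives on the real line, and $0<\operatorname{var}(Y)<\infty$.
* (C2) The kernels $K$ and $L$ are bounded, symmetric, unimodal densities with finite second moments $\kappa_K$ and $\kappa_L$.
* (C3) The bandwidths $h$ and $g$ are $o(n^{-1/3})$, and $nb^2\to\infty$.
* (C4) For every $s$, $E\{(1-\delta)p(X)^{-s}\}<\infty$.

Conditions (C1), (C2) and the upper bound in (C3) are those of Aerts et al. They state no lower bound on the bandwidths, and they require unspecified expectations to be finite. The rest of (C3) and (C4) are our way of making these points explicit.

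Condition (C4) is a real restriction. It holds if $p$ is bounded away from zero wherever nonresponse can occur, and it forces nonresponse to die out where $f$ does. Some tail condition is needed. If $X$ is normal, $\pi=1/2$ and $L$ has compact support, then $S_i=0$ at the largest $X_i$ with probability tending to $1/2$.

Under (C1)–(C4), the following three results hold for both versions of Step 2. They are numbered as in Aerts et al.:
$$E(\hat\mu)=\mu+c_1h^2+c_2g^2+o(\eta), \tag{4}$$
$$\operatorname{var}(\hat\mu)=n^{-1}c_0+n^{-2}\Lambda(h,g)+n^{-1}(c_5h^2+c_6g^2)+o(\eta/n), \tag{5}$$
$$\operatorname{var}(\hat\mu)^{-1/2}\{\hat\mu-E(\hat\mu)\}\to N(0,1)\quad\text{in distribution}. \tag{6}$$
Here $c_0=\operatorname{var}\{\mu(X)\}+v$, the coefficients $c_5$ and $c_6$ are constants, and
$$(c_1,c_2)=(\kappa_K,\kappa_L)\int r\,(p\mu''/2+p'\mu').$$
With $I_\nu=\int\sigma^2r^\nu\,dx$ and $\|\cdot\|$ the $L^2$ norm,
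$$\begin{aligned}\Lambda(h,g)={}&(1-m^{-1})I_1\|K_h*L_g\|^2+I_2\|K_h-K_h*K_h-K_h*L_g*L_g\|^2\\&+m^{-1}I_2\big(\|L_g*L_g\|^2-\|K_h\|^2\big).\end{aligned}\tag{7}$$
Since $\eta=o(n^{-1/2})$, one may replace $E(\hat\mu)$ by $\mu$ in (6).

For $m\ge2$, let $n\hat W$ be the average of the completed-sample variances, and let $\hat B$ be the sample variance of the $\hat\mu(\ell)$. Under the same conditions,
$$E(\hat W)=n^{-1}\operatorname{var}(Y)+O(\eta/n), \tag{8}$$
$$E(\hat B)=n^{-1}E\{\sigma^2(X)r(X)\}+n^{-2}\Lambda_B(h,g)+O(\eta/n), \tag{9}$$
where $\Lambda_B$ is the coefficient of $m^{-1}$ in (7). Hence $\hat W+(1+m^{-1})\hat B$ is asymptotically unbiased for $\operatorname{var}(\hat\mu)$.

The first-order conclusions, namely $n\operatorname{var}(\hat\mu)\to c_0$ and (6), need less. The condition $nb^2\to\infty$ can be weakened to $nb\ge n^\theta$ for some $\theta>0$. In addition, (C4) can be replaced by either of the following.

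* (a) The support of $X$ is a compact interval on which $p$ is bounded away from zero. Here it suffices that $\mu(\cdot)$, $f$ and $\pi$ are Lipschitz on that interval.
* (b) The kernel $L$ is positive everywhere, $\inf\pi>0$, and $E|Y|^{2+\theta}+E\{f(X)^{-\theta}\}<\infty$ for some $\theta>0$.

Case (a) covers the uniform design in the simulations of Aerts et al., and (b) covers a normal covariate with constant response probability. We treat the weights (1) only, and not the two alternative weighting schemes that they mention.

## 5 Second-order terms and bandwidths

The published version of (5) has $c_3/h+c_4/g$ in place of $\Lambda(h,g)$. Since $\Lambda$ is homogeneous of degree $-1$, that form is valid when $g/h$ is fixed and the constants may depend on this ratio. It is false with constants that do not depend on the ratio.

To see this, let $K=L$ be the standard normal density and suppose that $I_2>0$. For example, take $X$ and $Y$ independent standard normal, and $1-\pi$ a smooth, compactly supported bump of height $1/2$. With $h=n^{-2/5}$ and $g=\lambda h$, the published formula and (5) would force $\Lambda(1,\lambda)=c_3+c_4/\lambda$ for all $\lambda>0$. The function
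$$F(\lambda)=\Lambda(1,\lambda)-I_2\|L*L\|^2/(m\lambda)$$
is bounded, so it would have to be constant. But (7) gives
$$F(0+)-F(\infty)=(1-m^{-1})I_1(4\pi)^{-1/2}+I_2\{2(6\pi)^{-1/2}-(4\pi)^{-1/2}\}>0,$$
where $\pi$ denotes the numerical constant.

The published (9) omits $n^{-2}\Lambda_B$. In this example with $h=g$, that term is negative and of exact order $\tau/n$, so it dominates the stated remainder. Kim (2002) found a related finite-sample bias for the approximate Bayesian bootstrap. The published (6) also contains a superfluous factor $\sqrt n$.

By (4) and (5), the mean squared error is
$$n^{-1}c_0+(c_1h^2+c_2g^2)^2+n^{-2}\Lambda(h,g)+o(\eta^2).$$
If $c_1\ne0$, then along any fixed ratio $g/h$ with $\Lambda>0$, the displayed terms are minimised by bandwidths of order $n^{-2/5}$. This is the rate obtained by Aerts et al.

## Appendix

### Proofs

The indices $i,i'$ run over nonrespondents, and $j,j',k$ over respondents. The symbol $\mathcal H$ denotes any quantity $\alpha h^2+\beta g^2+o(\eta)$ with $\alpha,\beta$ constant. By (C3),
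$$\eta=o(\tau),\qquad n^{-1}\le\tau\eta^{1/2},\qquad \tau^2+\tau\eta^{1/2}=o(\eta).$$
The two versions of Step 2 give conditionally independent imputations with the same first two conditional moments. It therefore suffices to treat local resampling, except in (6).

Besides the classical central limit theorems, we use three standard inequalities (Boucheron et al., 2013).

* *Efron & Stein (1981).* If $F$ is a square-integrable function of independent variables and $F_l$ does not involve the $l$th of them, then $\operatorname{var}(F)\le\sum_lE(F-F_l)^2$.
* *Chernoff.* A sum $Z$ of independent variables with values in $[0,C]$ satisfies $\operatorname{pr}(Z<EZ/2)\le\exp\{-EZ/(8C)\}$.
* *Rosenthal.* For independent centred $Z_l$ and $s\ge1$, $E|\sum Z_l|^{2s}\le C_s\{(\sum EZ_l^2)^s+\sum E|Z_l|^{2s}\}$.

### A counting lemma

A *diagram* is a connected directed graph on vertices $1,\dots,d$, with loops and repeated arrows allowed. Each vertex is marked as a respondent or a nonrespondent, and every arrow ends at a respondent. The root, vertex 1, is a nonrespondent or can be reached from one along arrows. Let $\nu$ be the number of nonrespondents. The *excess* $e$ is the number of arrows minus $d-1$, so trees have $e=0$.

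A *diagram sum* is
$$U=\sum\Phi\prod_{u\to u'}w_{l_ul_{u'}},$$
taken over distinct units $l_1=1,l_2,\dots,l_d$ having the marked response statuses. Here $\Phi$ is either 1 or a product of one or two increments $\mu_{l_u}-\mu_{l_{u'}}$. When $\Phi\ne1$, arrows not touching the root may instead carry the weights $w'$ computed without unit 1. A sum with unrestricted indices splits into diagram sums according to which indices coincide, and each coincidence raises $e$ by one.

Place the vertices at $x_1=z,x_2,\dots,x_d$. For an arrow $a$, let $x_a$ be the position of its tail, $t_a$ its displacement, $k_a$ its kernel and $b_a$ its bandwidth. Put
$$P=\prod_{u\text{ nonresp.}}r(x_u)\,\frac{\prod_up(x_u)}{\prod_ap(x_a)},\qquad \gamma=\sum_{a\le a'}k_a*k_{a'}(x_a-x_{a'})-\sum_a\sum_{u\text{ resp.}}k_a(x_a-x_u).$$
For a tree, $z$ and $t=(t_a)$ serve as coordinates. Let $Q_z(t)$ be the second-order Taylor polynomial of $P\Phi$ at $t=0$, and let $E_t$ treat the $t_a$ as independent with densities $k_a$. Finally, define
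$$\Gamma=E_t\gamma\quad(e=0),\qquad\Gamma=\int\prod_ak_a(t_a)\,dx_2\cdots dx_d\quad(e=1),\qquad\Gamma=0\quad(e\ge2).$$

**Lemma.** *Assume (C1)–(C4). Suppose that $G(X_1)$ and $G(X_1)\Phi(X_1,\dots,X_d)$ are integrable. If $\Phi=1$, then*
$$E\{G(X_1)U\}=1_{\{e=0\}}\int Gpr^\nu+n^{-1}\Gamma\int Gr^\nu+\mathcal H. \tag{A1}$$
*If $\Phi\ne1$, then*
$$E\{G(X_1)U\}=1_{\{e=0\}}\int G(z)E_tQ_z(t)\,dz+o(\eta)=\mathcal H. \tag{A2}$$

Since $\Gamma=O(1/b)$, only trees without increments contribute in the limit, and each contributes $\int Gpr^\nu$. We first deduce the results and then prove the lemma.

### Proof of (4)

Put $\rho_i=\sum_{j,k}w_{ij}w_{jk}(\mu_k-\mu_i)$ and $T=E(R\mid\mathcal D)=\sum_i\rho_i$. By (3), the bias is $E\{(1-\delta_1)\rho_1\}$. The only tree is $1\to j\to k$, for which
$$P\Phi=r(z)p(z+y)\{\mu(z+y)-\mu(z)\},$$
where $y$ is the sum of the two displacements. As $y$ has mean zero and variance $\kappa_Kh^2+\kappa_Lg^2$, (A2) gives (4). ∎

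### Proof of (5)

Since $E(\Xi\mid\mathcal F)=0$,
$$n^2\operatorname{var}(\hat\mu)=n\operatorname{var}\{\mu(X)\}+2\operatorname{cov}(A,T)+\operatorname{var}(T)+E\operatorname{var}(R\mid\mathcal D)+E(\Xi^2). \tag{A3}$$

Let primes denote deletion of unit 1. If $\delta_1=0$, then $T-T'=\rho_1$. If $\delta_1=1$, the identity $w_{lj}=(1-w_{l1})w'_{lj}$, valid for $l,j\ne1$, gives
$$T-T'=\sum_i\Big\{\sum_kw_{i1}w_{1k}(\mu_k-\mu_i)-w_{i1}\rho_i'+\sum_{j,k\ne1}w_{ij}w_{j1}w'_{jk}(\mu_1-\mu_k)\Big\}.$$
Thus $T-T'$ is a combination of diagram sums with one increment. As $T'$ is independent of $X_1$, (A2) yields
$$\operatorname{cov}(A,T)=nE\{(\mu_1-\mu)(T-T')\}=n\mathcal H.$$
A tree in the expansion of $(T-T')^2$ consists of two trees sharing only the root. Its $Q_z$ is a product of linear forms in disjoint sets of displacements, so $E_tQ_z=0$. By the Efron–Stein inequality and (A2), $\operatorname{var}(T)\le nE(T-T')^2=o(n\eta)$.

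Within one imputation, the donors of two nonrespondents are dependent only through the possibility that both point to the same respondent. For any $\mathcal D$-measurable $y_k$, therefore,
$$\operatorname{var}\Big(\sum_iy_{J\{J(i)\}}\Bigm|\mathcal D\Big)=\sum_i\operatorname{var}(y_{J\{J(i)\}}\mid\mathcal D)+\sum_{i\ne i'}\sum_jw_{ij}w_{i'j}\operatorname{var}(y_{J(j)}\mid\mathcal D). \tag{A4}$$
Take $y_k=\mu_k$, and write the variances on the right in terms of $\mu_k-\mu_i$ and $\mu_k-\mu_j$ respectively. This gives diagram sums rooted at $i$ with two increments, so $E\operatorname{var}(R\mid\mathcal D)=n\mathcal H$. In particular, $\operatorname{var}(R)=o(n)$.

It remains to evaluate $E(\Xi^2)=nE\{\delta_1\sigma_1^2(1+N_1)^2\}$. Take $y_k=1_{\{k=1\}}$ in (A4), and put $u_i=\sum_jw_{ij}w_{j1}$. Then
$$E\{(1+N_1)^2\mid\mathcal D\}=\Big(1+\sum_iu_i\Big)^2+\frac1m\Big\{\sum_i(u_i-u_i^2)+\sum_{i\ne i'}\sum_jw_{ij}w_{i'j}(w_{j1}-w_{j1}^2)\Big\}. \tag{A5}$$
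The trees give $(1+r)^2+(r+r^2)/m$, so $E(\Xi^2)/n\to v$. This proves $n\operatorname{var}(\hat\mu)\to c_0$.

To identify $\Lambda$, let $[\alpha,\beta]$ be the value at zero of the convolution of $\alpha$ copies of $K_h$ and $\beta$ copies of $L_g$. If $y$ has a symmetric density $\psi$, then $E\phi(y)=\phi*\psi(0)$. This rule gives the values of $\Gamma$ in the table.

| Sum | $\nu$ | Tree | Diagrams of excess one |
|---|---|---|---|
| $\sum u_i$ | 1 | $-[1,0]$ | $[1,0]$ from $j=1$ |
| $\sum_{i\ne i'}u_iu_{i'}$ | 2 | $-2[1,0]+[2,4]+2[3,2]+[4,0]-2[2,2]-2[3,0]$ | $2[1,0]$ from $j=1$ or $j'=1$; $[2,0]$ from $j=j'$ |
| $\sum u_i^2$ | 1 | none | $[2,2]$ |
| $\sum_{i\ne i'}\sum_jw_{ij}w_{i'j}w_{j1}$ | 2 | $[0,4]-[1,0]$ | $[1,0]$ from $j=1$ |
| $\sum_{i\ne i'}\sum_jw_{ij}w_{i'j}w_{j1}^2$ | 2 | none | $[2,0]$ |

For the chain $i\to j\to1$, the two sums in $\gamma$ have means $[0,2]+[2,0]+[1,2]$ and $[0,2]+[1,2]+[1,0]+[2,0]$. The second row contains two such chains and their cross terms. In the fourth row, the extra nonrespondent adds $[0,2]+[1,2]+[0,4]$ to the first sum and $[0,2]+[1,2]$ to the second.

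The five row totals are
$$0,\quad\|K_h-K_h*K_h-K_h*L_g*L_g\|^2,\quad\|K_h*L_g\|^2,\quad\|L_g*L_g\|^2,\quad\|K_h\|^2.$$
Hence (A1) and (A5) give $E(\Xi^2)=nv+\Lambda+n\mathcal H$, and (A3) gives (5). ∎

### Proof of (6)

Put $\xi_k=\delta_k(1+N_k)\varepsilon_k$ and $V_k=E(\xi_k^2\mid\mathcal F)=\delta_k\sigma_k^2(1+N_k)^2$. Given $\mathcal D$, the probability of prescribed pointers is a product of weights. By convexity over $\ell$, $E(N_1^3\mid\mathcal D)$ is therefore at most a finite combination of diagram sums. The lemma gives $E\{\delta_1\varepsilon_1^2(1+N_1)^3\}=O(1)$. Separating the cases $N_1>M$ and $N_1\le M$ shows that $\xi_1^2$, and hence $V_1$, is uniformly integrable in $n$.

We claim that $n^{-1}\sum V_k\to v$ in $L^1$. Changing one pointer changes at most two of the $N_k$. By the Efron–Stein inequality, $\sum\min(V_k,M)$ has variance $O(nM^2)$ given $\mathcal D$. Uniform integrability thus allows us to replace $V_k$ by $E(V_k\mid\mathcal D)$.

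For each diagram sum $U$ in (A5), put $U_0=r(X_1)^\nu$ if it is a tree and $U_0=0$ otherwise. The only possible tree in $U^2$ consists of two copies of the diagram joined at the root. Expanding the square and applying the lemma to each term gives $E\{\delta_1\sigma_1^2(U-U_0)^2\}\to0$. The claim now follows from the Cauchy–Schwarz inequality and the ordinary law of large numbers.

Uniform integrability of $\xi_1^2$ also gives Lindeberg's condition, given $\mathcal F$, in probability. Lindeberg's theorem, applied along almost surely convergent subsequences, yields
$$E\{\exp(\mathrm i\omega n^{-1/2}\Xi)\mid\mathcal F\}\to\exp(-\omega^2v/2)\quad\text{in probability}.$$
The sum $A$ is $\mathcal F$-measurable and has independent, identically distributed terms. Hence $n^{-1/2}(A+\Xi)\to N(0,c_0)$. Since $\operatorname{var}(R)=o(n)$, (6) follows for local resampling.

For the semiparametric version we use Lindeberg's replacement argument. Given the data and Step 1, let $\zeta$ be a centred imputed value under local resampling, and let $\zeta'$ be the normal variable with the same variance. The characteristic functions of the two versions of $n^{1/2}\hat\mu$ differ at $\omega$ by at most
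$$C_\omega E\{\zeta^2\min(1,n^{-1/2}|\zeta|)+\zeta'^2\min(1,n^{-1/2}|\zeta'|)\}.$$
With $G_M(x)=E(Y^2;|Y|>M\mid X=x)$, the lemma gives
$$E(\delta_1N_1Y_1^2;|Y_1|>M)\to\int qG_M,$$
which tends to zero as $M\to\infty$. The squared imputed values are therefore uniformly integrable, and so are $\zeta^2$ and $\zeta'^2$. The bound tends to zero. ∎

### Proof of (8) and (9)

By exchangeability, $(n-1)E(\hat W)=\operatorname{var}\{\tilde Y_1(1)\}-\operatorname{var}\{\hat\mu(1)\}$. Also,
$$E\{\tilde Y_1(1)^2\}=E\{\delta_1\sigma_1^2(1+N_1)\}+E(\mu_1^2)+E\Big\{(1-\delta_1)\sum_{j,k}w_{1j}w_{jk}(\mu_k^2-\mu_1^2)\Big\}.$$
The first term is $E\{\sigma^2(X)\}+O(\eta)$, by the first row of the table. The last is $O(\eta)$, by (A2) and $\mu_k^2-\mu_1^2=2\mu_1(\mu_k-\mu_1)+(\mu_k-\mu_1)^2$. With (4) and (5), this proves (8).

The $\hat\mu(\ell)$ are independent and identically distributed given the data, so
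$$\operatorname{var}(\hat\mu)=\operatorname{var}[E\{\hat\mu(1)\mid\text{data}\}]+m^{-1}E(\hat B).$$
Subtracting (5) for $m=2$ from (5) for $m=1$ gives (9). ∎

### Proof of the lemma

*Step 1: Consequences of the conditions.* The functions $p$ and $q$ are bounded and Lipschitz, and $k_a*p=p+O(b_a^2)$ uniformly. If $q(x)>0$, then $p(x)>0$, since otherwise (C4) would fail near $x$. Applying (C4) on an interval of length $c\min\{p(x),q(x)\}$ about $x$ gives $q\min(p,q)\le C_sp^s$ for every $s$. Hence $q\le C_sp^s$ for every $s$.

A nonnegative function $\phi$ on the line satisfies $\phi'^2\le2\phi\sup|\phi''|$. Apply this to $\phi=1-\pi$, which is at most $r=1/\pi-1$ where $p>0$. On that set we obtain
$$r+|r'|\le C_sp^s\quad\text{for every }s,\qquad|r''|\le C. \tag{A6}$$

*Step 2: Denominators.* Condition on the positions and statuses of the $d$ units. The denominator $S_a$ of arrow $a$ is a fixed part of size $O(1/b)$ plus $n-d$ independent terms, whose bounds and variances are $O(1/b)$. Put $\Delta_a=S_a/\{np(x_a)\}-1$. Rosenthal's inequality gives
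$$E|\Delta_a|^{2s}\le C_s\tau^sp(x_a)^{-2s}. \tag{A7}$$

Let $\Omega$ be the event that $\Delta_a\ge-1/2$ for all arrows leaving nonrespondents. Weights are at most one, and $qp^{-2s}\le C_sf$. By Markov's inequality, $\Omega^c$ contributes $O(n^d\tau^s)$ for every $s$, so we discard it. The same bound shows that $E\{(1-\delta_1)\mu_1^2;S_1=0\}$ is smaller than any power of $n$, as asserted in § 2.

A respondent is counted in its own denominator, so $hS_a\ge K(0)>0$ for arrows leaving respondents. Chernoff's inequality then gives $E(hS_a)^{-s}\le C_s\{1+nhK_h*p(x_a)\}^{-s}$. Since $nh^3\to0$, for such arrows
$$E(S_a^{-s})\le C_s[n\{p(x_a)+h^2\}]^{-s}. \tag{A8}$$

*Step 3: Long arrows.* Choose a nonrespondent, at position $x_0$, and a spanning tree containing a directed path from it to the root. Call a tree arrow long if $|t_a|>cp(x_0)$, where $c=1/(2d\sup|p'|)$. At any vertex joined to $x_0$ by arrows that are not long, $p$ lies between $p(x_0)/2$ and $3p(x_0)/2$. We show that configurations with a long arrow contribute $o(\eta)$.

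Bound the weights outside the tree by one, and apply Hölder's inequality with (A8) and the definition of $\Omega$. The powers of $n$ cancel. By (A6), the density $q$ at a nonrespondent absorbs any power of $1/p$ there. The density of the configuration is then bounded by $Cf(z)p(x_0)^4$ times one factor for each tree arrow. This factor is $k_a(t_a)$, unless the arrow leaves a respondent and points away from the root, in which case it is
$$K_h(t_a)\,p(x_a+t_a)/\{p(x_a)+h^2\}.$$
Both types integrate against $1+t_a^2$ to $O(1)$, uniformly in position. Moreover $|\Phi|\le C\prod(1+t_a^2)$.

Consider a long arrow nearest to $x_0$ in the tree. Its factor is at most $Ck_a(t_a)/p(x_0)$. Indeed, an arrow of the second type is off the path from $x_0$ to the root, so its tail is joined to $x_0$ by arrows that are not long. The indicator that the arrow is long is at most $C\min(1,|t_a|)^3/p(x_0)^3$. Integrating from the leaves to the root bounds the contribution by
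$$C\,E|G(X)|\sum_a\int k_a(y)\,y^2\min(1,|y|)\,dy=o(\eta).$$

*Step 4: Short arrows.* Let $\chi$ indicate that no tree arrow is long, and let $t$ be the vector of tree displacements. Up to a factor $1+O(1/n)$, the remaining contribution is
$$n^{-e}\int G(z)\,\chi P\Phi\prod_ak_a(t_a)\;E\Big\{1_\Omega\prod_a(1+\Delta_a)^{-1}\Big\}\,dx. \tag{A9}$$
When $\chi=1$, all values of $p$ involved are comparable to $p(z)$. By (A6), $P$ and its first derivatives are then $O\{p(z)^s\}$ for every $s$. For a tree, the second derivatives are $O\{p(z)\}$. When $\chi=0$, we have $p(z)\le C|t|$. It follows that, for all $t$,
$$\chi P=p(z)^{1-e}r(z)^\nu+O\{p(z)^s|t|\},\qquad\text{and, if }e=0,\quad\chi P\Phi=Q_z(t)+|t|^2\epsilon_z(t). \tag{A10}$$
Here $|\epsilon_z(t)|\le Cp(z)$, and $\epsilon_z(t)\to0$ as $t\to0$.

Let $O^*$ allow a fixed power of $1/p(z)$ in its constant; the factor $P$ absorbs such powers. Put $B_a=(k_a*p-p)(x_a)/p(x_a)$ and $\varrho=\tau^2+\tau|t|+\tau\eta^{1/2}$. When $\chi=1$, independence and the Lipschitz property of $p$ give
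$$E\Delta_a=B_a+\sum_{u\text{ resp.}}\frac{k_a(x_a-x_u)}{np(z)}+O^*(\varrho),\qquad E(\Delta_a\Delta_{a'})=\frac{k_a*k_{a'}(x_a-x_{a'})}{np(z)}+O^*(\varrho).$$
Third moments are $O^*(\tau^2)$, because means and covariances are $O^*(\tau)$ and third cumulants are $O^*(\tau^2)$.

On the event $\max|\Delta_a|\le1/2$, expand $\prod(1+\Delta_a)^{-1}$ to third order. By (A7), the remainder has mean $O^*(\tau^2)$. The complementary event contributes $O^*(\tau^2)$, by (A7), (A8) and the Cauchy–Schwarz inequality. Therefore
$$E\Big\{1_\Omega\prod_a(1+\Delta_a)^{-1}\Big\}=1-\sum_aB_a+\frac{\gamma}{np(z)}+O^*(\varrho). \tag{A11}$$
For an arrow carrying $w'$, the root is omitted from the second sum in $\gamma$. This does not affect the bound $\gamma=O(1/b)$.

Insert (A10) and (A11) in (A9), and consider first a tree.

* The term 1 gives $\int GE_tQ_z+o(\eta)$, by dominated convergence after the substitution $t_a=b_ay_a$. The $t_a$ are centred and independent, so this equals $\int Gpr^\nu+\mathcal H$ if $\Phi=1$, and $\mathcal H$ otherwise.
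* Taylor expansion of $p$ at $z$ shows that $(k_a*p-p)(x_a)$ differs from $\tfrac12p''(z)\int y^2k_a(y)\,dy$ by a quantity whose absolute $E_t$-mean is $o(\eta)$ for each $z$ and $O(\eta)$ uniformly. Thus $B_a$ contributes $\mathcal H$ if $\Phi=1$. Otherwise $\Phi=O(|t|)$, and it contributes $O(\eta^{3/2})$.
* The term in $\gamma$ gives $n^{-1}\Gamma\int Gr^\nu+O(\tau\eta^{1/2})$ if $\Phi=1$, and $O(\tau\eta^{1/2})$ otherwise.
* The remainder gives $O(\tau^2+\tau\eta^{1/2})$.

If $e\ge1$, each additional arrow supplies a factor $k_a/n=O(\tau)$. The contribution is then $O(\tau^2+\tau\eta^{1/2})$, apart from the term $n^{-1}\Gamma\int Gr^\nu$ when $e=1$ and $\Phi=1$. Since $\tau^2+\tau\eta^{1/2}=o(\eta)$, the lemma follows. ∎

### Proof of the first-order extensions

Bound $\operatorname{cov}(A,T)$ by the Cauchy–Schwarz inequality. The proofs of $n\operatorname{var}(\hat\mu)\to c_0$ and (6) then use only the limits of (A1) and (A2). They use these limits only when $|G\Phi|\le C\sum_uW(x_u)$, where $W(x)=1+E(Y^2\mid X=x)$. Under (C4), the preceding proof gives the limits whenever $nb\ge n^\theta$. We now obtain them under (a) and (b), where zero denominators have negligible probability.

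In case (a), $k_a*p$ is bounded away from zero on the support. By Chernoff's inequality, we may discard the event that some $S_a<cn$.

In case (b), call nonrespondent $i$ sparse if $gS_i\le ngp(X_i)/4+2\sup L$. Since $ng^3\to0$, Chernoff's inequality bounds the conditional probability of this by $C\{ngp(X_i)\}^{-\theta}$. Its unconditional probability is thus at most a negative power of $n$. If $i$ is not sparse, then $S_i\ge cn\{p(X_i)+g^2\}$, even after one unit is deleted.

We next discard terms containing a sparse vertex. By unimodality, $w_{lj}$ and $w'_{lj}$ are at most $2/n_{lj}$, where $n_{lj}$ counts the respondents in the closed interval between $X_l$ and $X_j$. Given the covariates, runs of nonrespondents have length at most $C_s\log n$, except with probability $O(n^{-s})$. Outside this exception, all row and column sums of $(2/n_{lj})$ are $O(\log^2n)$. Now use
$$W(x_u)1_{\{u'\text{ sparse}\}}\le M1_{\{u'\text{ sparse}\}}+W(x_u)1_{\{W(x_u)>M\}}.$$
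Each term on the right involves one vertex. By exchangeability, we may fix that vertex and sum over the others, at the cost of a power of $\log n$. If $M$ is a sufficiently small power of $n$, both expectations decay polynomially, because $E\{W(X)^{1+\theta/2}\}<\infty$. The discarded terms therefore tend to zero.

In both cases $r$ is bounded. In what remains, each tree arrow has a factor at most $Ck_a(t_a)$ or $Ck_a(t_a)p(x_a+t_a)/\{p(x_a)+b_a^2\}$. As in Step 3, the contribution from root position $z$ is at most $C|G(z)|f(z)$.

Fix an interior $z$ with $p(z)>0$. Configurations with a tree arrow longer than $cp(z)$ contribute $o(1)$, as is seen by considering such an arrow nearest the root. On the other configurations, substitute $t_a=b_ay_a$. Then $S_a/n\to p(z)$ in probability, with bounded inverse moments on the retained event. Increments tend to zero, and additional arrows cost $O(\tau)$. Dominated convergence gives $\int Gpr^\nu$ for trees without increments, and zero otherwise. ∎
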